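# A rate–distortion law for sparse, well-conditioned Gaussian graphical models with arbitrary structural priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a structural prior helps in estimating a partially known Gaussian graphical model with bounded spectrum and bounded average degree. For every prior and any side information, the Bayes risk from $k$ observations, in Kullback–Leibler loss, is the distortion at which the rate–distortion curve of the prior has slope $-k$. This holds up to a factor $1\pm\varepsilon$ in $k$ and an error $\varepsilon$ per node, once $k$ exceeds a constant that depends on neither the prior nor the number of nodes $n$. If the edge weights are bounded away from zero, it gives the sharp threshold for recovering the graph with $o(n)$ errors. For permutation-invariant priors with bounded maximum degree and $k$ of order $\log n$, we express the best possible risk through a partition problem. If the graphs are also hyperfinite, as planar graphs are, an estimator with no training graphs attains this risk to any fixed accuracy in polynomial time. For regular graphs, $e^{o(n\log n)}$ training graphs can be insufficient.

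## 1 INTRODUCTION

A Gaussian graphical model (GGM) is a distribution $\mathcal N(0,\Theta_0^{-1})$ on $\mathbb R^n$ whose graph $A_0$ is the off-diagonal support of the precision matrix $\Theta_0$. In applications, the observations are rarely the only evidence about this graph. Some of its entries may be known, and graphs of the same kind may have been collected before.

Sevilla et al. (2024) proposed to use all three sources. They learn a prior from a graph dataset with a permutation-equivariant score network, and then sample an approximate posterior. They show consistency as the number of observations $k$ grows, and their experiments suggest that more structured priors help more. Consistency does not distinguish one prior from another, so it leaves open how many observations a given prior saves.

**Related work and limitations.** Sample bounds for GGM selection mostly concern particular families, such as bounded-degree models (Wang et al., 2010; Misra et al., 2020) or certain random graphs (Anandkumar et al., 2012). They give orders of magnitude. A prior often changes only the leading constant, which these bounds cannot detect.

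Results for arbitrary priors have a similar limitation. Entropy and rate–distortion bounds on cumulative risk lose constant factors in general (Haussler and Opper, 1997; Yang and Barron, 1999; Jeon and Van Roy, 2022). So does the instance-optimal theory of compressed sensing (Jalal et al., 2021).

Sharp thresholds are known for aligning Gaussian databases, which amounts to a GGM on a matching (Dai et al., 2019). They are also known for many planted structures observed through independent noise (Niles-Weed and Zadik, 2020; Lee et al., 2025; Hou and Liu, 2026). In these models the likelihood factorizes over edges. In a GGM with interactions of constant strength, it generally does not.

**Addressing these limitations.** We show that the classical rate–distortion upper bound on the information in the sample is asymptotically an equality for sparse, well-conditioned GGMs, whatever the prior. We also show that the increments of this information are, on average, the Bayes risks. Together, the two facts determine the learning curve. The weights may be unknown, and we assume neither incoherence nor weak interactions.

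**Contributions.** Throughout, the spectrum of $\Theta_0$ lies in a fixed interval $[1/M,M]$ and the average degree is bounded.

1) We identify the Bayes risk for every prior and any side information when $k$ is large, uniformly in $n$ (Theorem 1). For weights bounded away from zero, this gives the sharp threshold for recovery with $o(n)$ errors (Corollary 1).

2) For bounded maximum degree and $k\asymp\log n$, we compute the best risk that a permutation-invariant prior can deliver, including when a random fraction of the entries is known (Theorem 2).

3) In that setting, we attain this risk on hyperfinite graphs without any prior, in polynomial time for each fixed accuracy (Theorem 3). We give the explicit threshold for grids, and show that hyperfiniteness cannot simply be dropped.

**Notation.** We write $\|\cdot\|$ for the Frobenius norm, $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information, in nats. The set $\mathcal S$ consists of the symmetric matrices with spectrum in $[1/M,M]$. The Frobenius projection of a symmetric $U$ onto $\mathcal S$ is $[U]$. It clips eigenvalues, so it preserves block-diagonal structure. For a partition $\mathcal P$ of the nodes into $|\mathcal P|$ blocks, $U_{\mathcal P}$ is the block-diagonal part of $U$, which lies in $\mathcal S$ whenever $U$ does. Constants $C\ge1$ depend only on $M$ and the degree bound $d$, and subscripts indicate further dependence.

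## 2 PROBLEM FORMULATION

Fix $d,M\ge1$. The precision matrix is drawn from a prior that is arbitrary apart from the following standing assumption.

**Assumption 1.** *Almost surely, $\Theta_0\in\mathcal S$ and $A_0$ has at most $dn$ edges.*

Let $\Sigma=\Theta_0^{-1}$. The *side information* $Y$ is any random variable jointly distributed with $\Theta_0$. It may contain known entries of $A_0$ and a dataset of related graphs of any sizes. Given $(\Theta_0,Y)$, the observations $x_1,x_2,\dots$ are independent with law $\mathcal N(0,\Sigma)$. We set $X_k=(x_1,\dots,x_k)$.

We measure the error of a covariance estimate $W$ by

$$
\ell(\Sigma,W)=\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,W)\big)=\tfrac12\big(\operatorname{tr}(W^{-1}\Sigma-\mathrm{Id})-\log\det(W^{-1}\Sigma)\big).
$$

This is the Bregman divergence of $-\frac12\log\det$. Bounding derivatives on $\mathcal S$ gives, for $U,W,W'\in\mathcal S$,

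$$
\frac{\|U-W\|^2}{4M^2}\le\ell(U,W)\le\frac{M^2\|U-W\|^2}{4}\le Cn,\tag{1}
$$

$$
|\ell(U,W)-\ell(U,W')|\le C\sqrt n\,\|W-W'\|.\tag{2}
$$

Since $\ell(U,W)=\ell(W^{-1},U^{-1})$, inequality (1) also holds with $\|U^{-1}-W^{-1}\|$ in place of $\|U-W\|$.

Let $\bar\Sigma_k=\mathbb E[\Sigma\mid X_k,Y]$. Every estimator $W=W(X_k,Y)$ satisfies

$$
\mathbb E\,\ell(\Sigma,W)=\mathbb E\,\ell(\Sigma,\bar\Sigma_k)+\mathbb E\,\ell(\bar\Sigma_k,W).\tag{3}
$$

Hence the Bayes risk is $r_k=\mathbb E\,\ell(\Sigma,\bar\Sigma_k)$. It is nonincreasing in $k$, and

$$
\mathbb E\|\bar\Sigma_{k+m}-\bar\Sigma_k\|^2\le4M^2(r_k-r_{k+m}).\tag{4}
$$

Let $e_k$ be the least expected number of node pairs that an estimator of $A_0$ misclassifies. It is attained by thresholding the exact posterior mean of $A_0$ at $1/2$. This posterior mean is the quantity that Sevilla et al. set out to approximate.

**Problem 1.** *Given the joint law of $(\Theta_0,Y)$, determine $r_k$, and find how many observations are needed for $e_k=o(n)$.*

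Our answer uses a quantity that does not involve the observations. For $\lambda>0$, define

$$
F(\lambda)=\inf_W\big\{I(\Sigma;W\mid Y)+\lambda\,\mathbb E\,\ell(\Sigma,W)\big\},\tag{5}
$$

where $W$ ranges over $\mathcal S$-valued variables jointly distributed with $(\Sigma,Y)$. The function $F$ is concave, and we denote its right derivative by $D(\lambda)$. Thus $D(\lambda)$ is the distortion at which the conditional rate–distortion curve of the prior has slope $-\lambda$.

Write $I_k=I(\Sigma;X_k\mid Y)$. Take $W$ conditionally independent of $X_k$ given $(\Sigma,Y)$, and use $\mathcal N(0,W)^{\otimes k}$ as a reference law. This gives the classical bound

$$
I_k\le I(\Sigma;W\mid Y)+I(\Sigma;X_k\mid W,Y)\le I(\Sigma;W\mid Y)+k\,\mathbb E\,\ell(\Sigma,W).\tag{6}
$$

Hence $I_k\le F(k)$. Our main task is to reverse this inequality.

## 3 RATE–DISTORTION FOR SUPPORT ESTIMATION

Section 3.1 treats arbitrary priors. Section 3.2 evaluates the answer under permutation invariance, and Section 3.3 gives the algorithm. The lemmas are proved in the Supplementary Material (SM).

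### 3.1 Arbitrary priors

We need three intermediate results. The first plays the role that the I-MMSE relation (Guo et al., 2005) plays for additive noise.

**Lemma 1.** *For all $t\ge0$ and $m\ge1$,*

$$
0\le\sum_{s=t}^{t+m-1}r_s-(I_{t+m}-I_t)\le Cn\log(1+m).
$$

*Proof.* See Section A.1 of the SM. ∎

Because $r_s$ is nonincreasing, it follows that for $1\le m\le k$,

$$
\frac{I_{k+m}-I_k}{m}\le r_k\le\frac{I_k-I_{k-m}+Cn\log(1+m)}{m}.\tag{7}
$$

Call a symmetric matrix $V$ an *$\eta$-sketch* of $\Sigma$ if its entries lie in $\eta^2\mathbb Z\cap[-M,M]$ and $V_{ij}=0$ whenever $|\Sigma_{ij}|<\eta$. Where the learning curve is flat, a sketch does as well as the posterior mean. Moreover, this sketch is cheap to describe from the truth and also from the data.

**Lemma 2.** *For every $\zeta>0$ there is $\eta=\eta(\zeta,d,M)>0$ with the following property. For all $t\ge0$ and $m\ge1$, some $\eta$-sketch $V=V(\Sigma,Y,X_t)$ satisfies $H(V\mid\Sigma,Y)\le C_\eta n$, $H(V\mid X_t,Y)\le C_\eta n$, and*

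$$
\mathbb E\,\ell(\Sigma,[V])\le r_t+Cn\Big(\zeta+\frac{r_t-r_{t+m}}{n}+\frac1{m\eta^2}\Big)^{1/2}.
$$

*Proof.* See Section A.2 of the SM. ∎

Such a sketch remains cheap to describe from an independent sample.

**Lemma 3.** *Let $V=V(\Sigma,Y,X_t)$ take finitely many values, with $H(V\mid\Sigma,Y)\le h$ and $H(V\mid X_t,Y)\le h$. Given $(\Sigma,Y)$, let $V'$ have the same law as $V$ and be independent of all observations. Then*

$$
H(V'\mid X_t,Y)\le2h+M\sqrt{2htn}.
$$

*Proof.* See Section A.3 of the SM. ∎

We now combine the three lemmas.

**Proposition 1.** *For every $\varepsilon>0$ there are $\eta>0$ and $k_0$, depending only on $(\varepsilon,d,M)$, such that for each $k\ge k_0$ some random $\eta$-sketch $V'$ of $\Sigma$ satisfies*

$$
I_k\ge H(V'\mid Y)+k\,\mathbb E\,\ell(\Sigma,[V'])-\varepsilon kn.
$$

*Proof.* Fix $\zeta>0$ and an integer $J\ge2$. Let $k\ge J^2$ and $m=\lfloor k/J^2\rfloor$. Since $r_0\le Cn$, one of the times $t=k-jm$ with $1\le j\le J$ satisfies

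$$
r_t-r_{t+m}\le Cn/J,\qquad(1-1/J)k\le t\le k.\tag{8}
$$

Take $V$ from Lemma 2 at this time, and take $V'$ from Lemma 3. Then

$$
\xi:=H(V'\mid X_t,Y)\le C_\eta n\sqrt k.
$$

Put $I'_s=I(\Sigma;X_s\mid V',Y)$. The chain rule gives

$$
I_k\ge I_t\ge I(\Sigma;V',X_t\mid Y)-\xi\ge H(V'\mid Y)-C_\eta n+I'_t-\xi.\tag{9}
$$

The observations are conditionally i.i.d., so $I'_s$ is concave in $s$, and $I'_0=0$. Conditioning on $V'$ lowers the information in $x_{t+1},\dots,x_{t+m}$, given $(X_t,Y)$, by at most $\xi$. With Lemma 1, these facts yield

$$
I'_t\ge\frac tm(I'_{t+m}-I'_t)\ge\frac tm(I_{t+m}-I_t-\xi)\ge t\,r_{t+m}-\frac tm\big(\xi+Cn\log(1+m)\big).
$$

Insert this in (9), and use (8) and $t/m\le2J^2$:

$$
I_k\ge H(V'\mid Y)+k\,r_t-Ckn/J-C_{\eta,J}\,n\sqrt k.
$$

The pairs $(\Sigma,V)$ and $(\Sigma,V')$ have the same law. By Lemma 2 and (8),

$$
r_t\ge\mathbb E\,\ell(\Sigma,[V'])-Cn\big(\zeta+1/J+1/(m\eta^2)\big)^{1/2}.
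$$

To finish, choose $\zeta$ small and $J$ large, and then take $k$ large. ∎

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $k_0=k_0(\varepsilon,d,M)$ such that the following holds. For every $n$, every prior satisfying Assumption 1, any side information and every $k\ge k_0$,*

$$
F(k)-\varepsilon kn\le I_k\le F(k),\tag{10}
$$

$$
D\big((1+\varepsilon)k\big)-\varepsilon n\le r_k\le D\big((1-\varepsilon)k\big)+\varepsilon n.\tag{11}
$$

*Proof.* The upper bound in (10) is (6). For the lower bound, take $W=[V']$ in (5), note that $I(\Sigma;W\mid Y)\le H(V'\mid Y)$, and apply Proposition 1.

Now let $m=\lfloor\varepsilon k\rfloor$. By concavity,

$$
F(k+m)-F(k)\ge mD\big((1+\varepsilon)k\big),\qquad F(k)-F(k-m)\le mD\big((1-\varepsilon)k\big).
$$

Apply (10) at $k-m$, $k$ and $k+m$, with $\varepsilon^2/8$ in place of $\varepsilon$. Substituting in (7) gives (11) for large $k$. ∎

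Informally, $k$ observations reveal those features of the model that cost fewer than $k$ nats of description per unit of loss removed. The factors $1\pm\varepsilon$ allow for jumps of $D$, which do occur (Section 4).

**Corollary 1.** *Suppose also that $|(\Theta_0)_{ij}|\ge\kappa$ on every edge. For $\varepsilon\in(0,1)$ and $k\ge k_0(\varepsilon,d,M)$,*

$$
C^{-1}D\big((1+\varepsilon)k\big)-\varepsilon n\le e_k\le\frac{8M^2}{\kappa^2}\Big(D\big((1-\varepsilon)k\big)+\varepsilon n\Big).
$$

*In particular, consider any sequence of problems with $d,M,\kappa$ fixed and $k\to\infty$. If $D((1-\varepsilon)k)=o(n)$ for some $\varepsilon>0$, then $e_k=o(n)$. If $e_k=o(n)$, then $D((1+\varepsilon)k)=o(n)$ for every $\varepsilon>0$.*

*Proof.* Let $W\in\mathcal S$, and threshold the absolute entries of $W^{-1}$ at $\kappa/2$. Each misclassified pair contributes at least $\kappa^2/2$ to $\|W^{-1}-\Theta_0\|^2$. By (1),

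$$
\#\{\text{misclassified pairs}\}\le8M^2\kappa^{-2}\,\ell(\Sigma,W).\tag{12}
$$

Taking $W=\bar\Sigma_k$ proves the upper bound.

Conversely, let $\hat A$ attain $e_k$. Since $e_k\le dn$, it has at most $2dn$ edges in expectation. Let $U$ equal $\Theta_0$, rounded to multiples of $m^{-1/2}$, on the diagonal and on $\hat A$, and let it vanish elsewhere. Then

$$
H(U\mid X_k,Y)\le Cn\log(1+m),\qquad\mathbb E\|U-\Theta_0\|^2\le2M^2e_k+Cn/m.
$$

Apply (6) to $m$ new observations, with side information $(X_k,Y)$ and $W=[U]^{-1}$. This gives $I_{k+m}-I_k\le Cme_k+Cn\log(1+m)$. By (7),

$$
r_{k+m}\le Ce_k+Cn\log(1+m)/m.
$$

Take $m=\lfloor\varepsilon k/3\rfloor$ and apply (11) at $k+m$ with $\varepsilon/3$ in place of $\varepsilon$. The last two assertions follow because $D$ is nonincreasing and $\varepsilon$ can be taken arbitrarily small. ∎

### 3.2 Permutation-invariant priors

An equivariant score network defines a prior that is invariant under relabeling of the nodes (Niu et al., 2020). We therefore consider the following setting.

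**Assumption 2.** *The law of $\Theta_0$ is invariant under relabeling, and $A_0$ has maximum degree at most $d$. The side information reveals each entry of $A_0$ independently with a fixed probability $\theta\in[0,1)$. Finally, $k=\lceil c\log n\rceil$ for a fixed $c>0$.*

Let $E_0$ be the set of revealed edges. A partition is *admissible* if it cuts no edge of $E_0$. The dependence among the blocks of a partition is

$$
T(\mathcal P)=\ell(\Sigma,\Sigma_{\mathcal P})=\frac12\Big(\sum_{B\in\mathcal P}\log\det\Sigma_B-\log\det\Sigma\Big),
$$

where $\Sigma_B$ is a principal submatrix. If $W\succ0$ is block diagonal along $\mathcal P$, then

$$
\ell(\Sigma,W)=T(\mathcal P)+\ell(\Sigma_{\mathcal P},W).\tag{13}
$$

Let $\mathcal P_\lambda$ be an admissible partition minimizing

$$
\Phi_\lambda(\mathcal P)=\lambda T(\mathcal P)-|\mathcal P|\log n,\tag{14}
$$

with ties broken in favor of smaller $T$. These minimizers form the principal sequence of partitions of the entropy function (Narayanan, 1991), which Chan et al. (2016) proposed for clustering. If $E_0=\emptyset$, the one-block partition is optimal exactly when

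$$
\lambda\,\min_{|\mathcal P|\ge2}\frac{T(\mathcal P)}{|\mathcal P|-1}\ge\log n.
$$

The same minimum appears in the theory of secret-key capacity (Csiszár and Narayan, 2004).

Let $q(E_0)$ count the components of $E_0$, including isolated nodes, and put $G(\lambda)=\Phi_\lambda(\mathcal P_\lambda)+q(E_0)\log n$. For $\lambda<\lambda'$, optimality gives

$$
T(\mathcal P_{\lambda'})\le\frac{G(\lambda')-G(\lambda)}{\lambda'-\lambda}\le T(\mathcal P_\lambda).\tag{15}
$$

**Lemma 4.** *Fix $\Theta\in\mathcal S$ of maximum degree at most $d$, and a set $E$ of its edges. Let $(\Theta_0,E_0)$ be a uniformly random relabeling of $(\Theta,E)$. For $s\asymp\log n$, uniformly in $(\Theta,E)$,*

$$
I(\Sigma;X_s\mid E_0)=G(s)+o(n\log n).
$$

*Proof.* See Section A.4 of the SM. ∎

**Theorem 2.** *Under Assumptions 1 and 2, for every fixed $\varepsilon\in(0,1)$,*

$$
r_k\ge\mathbb E\,T(\mathcal P_{(1+\varepsilon)k})-o(n).\tag{16}
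$$

*If the prior is supported on the relabelings of $e^{o(n\log n)}$ precision matrices, then also*

$$
r_k\le\mathbb E\,T(\mathcal P_{(1-\varepsilon)k})+o(n).\tag{17}
$$

*Proof.* By invariance, $(\Theta_0,E_0)$ can be generated by drawing a template $\tau=(\Theta,E)$ and applying an independent uniform relabeling.

We first show that the revealed non-edges carry little information. Given $(\Theta_0,E_0)$, they form a Bernoulli($\theta$) subset of the non-edges. Compare this law with that of a Bernoulli($\theta$) subset of all pairs outside $E_0$. Each unrevealed edge contributes $\log\frac1{1-\theta}$ to the divergence, so $I(\Sigma;Y\mid E_0,\tau)=O(n)$. The chain rule and Lemma 4 then give

$$
I(\Sigma;X_s\mid Y,\tau)=\mathbb E\,G(s)+o(n\log n)\qquad\text{for }s\asymp\log n.\tag{18}
$$

Revealing $\tau$ can only lower the Bayes risk. Apply (7) with side information $(Y,\tau)$ and $m=\lfloor\varepsilon k\rfloor$. Together with (15) and (18), this proves (16).

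Under the additional hypothesis, take $\Theta$ to be a fixed representative of its relabeling class. There are at most $2^{dn}$ choices of $E$, so $H(\tau)=o(n\log n)$. Hence (18) also holds without conditioning on $\tau$, and (7) and (15) give (17). ∎

The Bayes estimator already knows the prior. The lower bound (16) therefore applies to every estimator trained on independent graphs, whatever their number and sizes.

### 3.3 Final algorithm

A graph is *$(\delta,K)$-separable* if deleting at most $\delta n$ edges leaves components of at most $K$ nodes. A family is *hyperfinite* if, for every $\delta>0$, some $K$ makes all its members $(\delta,K)$-separable. Bounded-degree planar graphs are hyperfinite, as are bounded-degree graphs excluding a fixed minor (Lipton and Tarjan, 1980; Alon et al., 1990).

Algorithm 1 screens small sets of nodes using (14), and then fits a constrained likelihood. For $K=2$, its first stage is correlation screening (Hero and Rajaratnam, 2011). Larger sets allow several edges to share the cost $\log n$ of locating a node.

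---

**Algorithm 1: Partition screening for GGM estimation**

**Require:** $X_k$, known edges $E_0$, and parameters $K,\varepsilon,M$.

1. Let $S$ be the sample covariance of the first $k_1=\lceil(1-\varepsilon/8)k\rceil$ observations, and $S'$ that of the remaining $k_2$.
2. Accept a set $B$ of at most $K$ nodes if every partition $\mathcal Q$ of $B$ that cuts no known edge inside $B$ satisfies
$$
(1-\varepsilon/4)\,k\,\ell\big(S_B,(S_B)_{\mathcal Q}\big)\ge(|\mathcal Q|-1)\log n.
$$
3. Let $L$ be the union of $B\times B$ over accepted sets. It contains the diagonal.
4. **Return** $\hat\Theta=\arg\max\{\log\det\Theta-\operatorname{tr}(S'\Theta):\Theta\in\mathcal S,\ \Theta_{ij}=0\text{ outside }L\}$.

---

The last step is a convex program, and solving it to additive accuracy $1$ suffices below. For fixed $K$, the running time is $n^{K+O(1)}$.

**Lemma 5.** *Fix $c,K$ and $\varepsilon\in(0,1)$, and let $k=\lceil c\log n\rceil$. Then $\mathbb E|L|=O(n)$, uniformly over $\Theta_0\in\mathcal S$ of maximum degree at most $d$ and sets $E_0$ of its edges.*

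*Proof.* See Section A.5 of the SM. ∎

**Theorem 3.** *Fix $c>0$ and $\varepsilon\in(0,1)$. There is $\delta=\delta(c,\varepsilon,d,M)>0$ such that the following holds for every $K$ and all $n\ge n_0(c,\varepsilon,d,M,K)$. Let $\Theta_0\in\mathcal S$ have a $(\delta,K)$-separable graph of maximum degree at most $d$, and let $E_0$ be any set of its edges. With $k=\lceil c\log n\rceil$ observations, Algorithm 1 satisfies*

$$
\mathbb E\,\ell(\Sigma,\hat\Theta^{-1})\le T(\mathcal P_{(1-\varepsilon)k})+\varepsilon n.
$$

*Proof.* Put $\lambda=(1-\varepsilon)k$, $\lambda'=(1-\varepsilon/2)k$ and $\mathcal P=\mathcal P_\lambda$. Let $\mathcal C$ be a partition into pieces of at most $K$ nodes that cuts at most $\delta n$ edges. Let $\mathcal P'$ minimize $\Phi_{\lambda'}$ among the refinements of $\mathcal C$ that cut no known edge lying inside a piece.

*The partition $\mathcal P'$ is nearly as good as $\mathcal P$.* Taking the block-diagonal part is an orthogonal projection, so

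$$
\|\Sigma-\Sigma_{\mathcal C}\|^2\le\|\Sigma-((\Theta_0)_{\mathcal C})^{-1}\|^2\le M^4\|\Theta_0-(\Theta_0)_{\mathcal C}\|^2\le C\delta n.
$$

Let $\mathcal R$ be the common refinement of $\mathcal P$ and $\mathcal C$. Since $\Sigma_{\mathcal R}=(\Sigma_{\mathcal C})_{\mathcal P}$, equations (13) and (1) give

$$
T(\mathcal R)-T(\mathcal P)=\ell(\Sigma_{\mathcal P},\Sigma_{\mathcal R})\le C\delta n.
$$

The partition $\mathcal R$ competes in the definition of $\mathcal P'$, and therefore

$$
\Phi_{\lambda'}(\mathcal P')\le\Phi_{\lambda'}(\mathcal P)+C\delta kn.
$$

In the other direction, merge the blocks of $\mathcal P'$ along the known edges that it cuts. The result is admissible, has at most $\delta n$ fewer blocks, and has no larger $T$. Hence

$$
\Phi_\lambda(\mathcal P)\le\Phi_\lambda(\mathcal P')+\delta n\log n.
$$

Add the two inequalities and divide by $\lambda'-\lambda=\varepsilon k/2$. For small $\delta$, this gives $T(\mathcal P')\le T(\mathcal P)+\varepsilon n/2$.

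*Most blocks of $\mathcal P'$ are accepted.* Let $B\in\mathcal P'$, and let $\mathcal Q$ be as in line 2. Splitting $B$ along $\mathcal Q$ cannot lower $\Phi_{\lambda'}$, so

$$
\lambda'\,\ell\big(\Sigma_B,(\Sigma_B)_{\mathcal Q}\big)\ge(|\mathcal Q|-1)\log n.
$$

When $|\mathcal Q|\ge2$, the population divergence thus exceeds the acceptance level by a positive constant. Moreover, $\mathbb E\|S_B-\Sigma_B\|^2\le C_K/k_1$. It follows that $B$ is accepted with probability $1-o(1)$, uniformly in $B$.

Let $\mathcal P''$ be obtained from $\mathcal P'$ by splitting the rejected blocks into singletons. Then $\mathbb E\,T(\mathcal P'')\le T(\mathcal P')+o(n)$, and $\Theta''=(\Sigma_{\mathcal P''})^{-1}$ is feasible in line 4.

*The final fit loses little.* Write $(S'-\Sigma)_L$ for the restriction to the entries in $L$. Optimality of $\hat\Theta$ gives

$$
\ell(\Sigma,\hat\Theta^{-1})-T(\mathcal P'')\le\tfrac12\operatorname{tr}\big((S'-\Sigma)(\Theta''-\hat\Theta)\big)\le C\sqrt n\,\|(S'-\Sigma)_L\|.
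$$

The set $L$ is independent of $S'$. By Lemma 5, the right side has expectation at most $C\sqrt{n\,\mathbb E|L|/k_2}=o(n)$. ∎

Averaging Theorem 3 over $(\Theta_0,E_0)$ matches (16). Thus, under Assumption 2, Algorithm 1 is asymptotically optimal for all priors on a given hyperfinite family at once, to any fixed accuracy. When the weights are at least $\kappa$ in absolute value, thresholding $\hat\Theta$ yields a graph estimate that obeys (12).

## 4 EXAMPLES

In both examples $\Theta_0=\mathrm{Id}-\beta A_0$, no entries are revealed, and $k=\lceil c\log n\rceil$.

**Fully unknown grids.** Fix $0<\beta<1/4$. Let $f(\omega)=1-2\beta(\cos\omega_1+\cos\omega_2)$, and define

$$
\iota=\frac12\Big(\log\int\frac1f+\int\log f\Big),
$$

where the integrals are averages over $[0,2\pi]^2$. For instance, $1/\iota\approx14.5$ when $\beta=0.2$.

**Corollary 2.** *Let $A_0$ be a uniformly relabeled $\sqrt n\times\sqrt n$ grid.*

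- *If $c>1/\iota$, then $e_k=o(n)$. For each $\gamma>0$, thresholding the output of Algorithm 1, with suitable fixed parameters, makes at most $\gamma n$ errors in expectation for large $n$.*
- *If $c<1/\iota$, every list of $O(n)$ pairs computed from the data contains $o(n)$ true edges in expectation.*

*Proof.* Consider the stationary Gaussian field on $\mathbb Z^2$ with spectral density $1/f$, restricted to the grid. Its precision matrix lies in $\mathcal S$ for $M=1/(1-4\beta)$, and differs from $\mathrm{Id}-\beta A_0$ only between boundary nodes. The two covariances are therefore at squared distance $O(\sqrt n)$. Replacing one by the other changes each $T(\mathcal P)$ by $o(n)$, uniformly in $\mathcal P$.

For the stationary field, let $\iota_0$ be the mutual information between a site and its lexicographic past. Let $T_B$ be the divergence between the law on a set $B$ and the product of its marginals. The chain rule in lexicographic order gives $T_B\le(|B|-1)\iota_0$. It also gives $T_{\rm grid}/n\to\iota_0$, so $\iota_0=\iota$ by Szegő's limit theorem. Consequently,

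$$
T(\mathcal P)=T_{\rm grid}-\sum_{B\in\mathcal P}T_B+o(n)\ge\iota|\mathcal P|-o(n).
$$

Take $\varepsilon$ small. If $c\iota>1$, comparison with the one-block partition in (14) gives $T(\mathcal P_{(1-\varepsilon)k})=o(n)$. The first claim follows from Theorems 2 and 3 and (12).

If $c\iota<1$, comparison with the partition into singletons gives $|\mathcal P_{(1+\varepsilon)k}|=n-o(n)$. Hence $r_k\ge\iota n-o(n)$ by (16). The constant estimate $v\,\mathrm{Id}$, with $v=\int1/f$, has loss $\iota n+o(n)$. By (3) and (1),

$$
\mathbb E\|\bar\Sigma_k-v\,\mathrm{Id}\|^2=o(n).
$$

Entrywise, $\Sigma=\sum_j\beta^jA_0^j\ge\beta A_0$. The squared posterior edge probabilities therefore have expected sum $o(n)$, and Cauchy–Schwarz proves the second claim. ∎

**Fully unknown regular graphs.** Without hyperfiniteness, knowing the prior can be valuable, and a dataset may fail to supply that knowledge. Fix $d\ge3$ and $0<\beta<1/d$, let $M=1/(1-d\beta)$, and take $dn$ even.

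**Corollary 3.** *Suppose that $\log N=o(n\log n)$ and*

$$
\frac{4M^2}{d\beta^2}<c<\frac2{M^2\beta^2}.
$$

*For every estimator that uses $X_k$ and $N\ge1$ independent training graphs from the prior, there is a permutation-invariant prior on $d$-regular graphs under which it makes $\Omega(n)$ errors in expectation, although $e_k=o(n)$.*

The ratio of the two endpoints tends to $d/2$ as $\beta\to0$.

*Proof.* There are $\exp((d/2+o(1))n\log n)$ labeled $d$-regular graphs, and almost all of them are $d$-edge-connected (Bollobás, 2001). Draw $nN$ of the latter independently and uniformly. The prior picks one of these at random and relabels it uniformly.

A partition with at least two blocks cuts at least $d|\mathcal P|/2$ edges. By (1) applied to the inverses, $T(\mathcal P)\ge d\beta^2|\mathcal P|/(4M^2)$. For small $\varepsilon$, the partition $\mathcal P_{(1-\varepsilon)k}$ therefore has one block. Then (17) and (12) give $e_k=o(n)$, for every outcome of the draw.

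Now average over the draw. With probability at least $1-1/n$, the index that generates $A_0$ is not used by any training graph. On this event, $A_0$ is uniform and independent of the training set. Furthermore, for some constant $\gamma>0$,

$$
I(A_0;X_k)\le k\,\mathbb E\,\ell(\Sigma,\mathrm{Id})\le kM^2\beta^2dn/4\le(d/2-\gamma)\,n\log n.
$$

An estimator with $u=O(n)$ expected errors implies $H(A_0\mid X_k)\le u\log n+O(n)$. Hence $u\ge(\gamma-o(1))n$. Some outcome of the draw is at least as bad as the average. ∎

## 5 CONCLUSIONS

For sparse, well-conditioned GGMs, the value of a structural prior is given by its rate–distortion curve. For permutation-invariant priors with bounded degree and logarithmically many observations, the best attainable risk is given by a partition problem. On hyperfinite graphs, it can be reached to any fixed accuracy in polynomial time without training data.

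These results are first-order statements. They concern loss per node and recovery with $o(n)$ errors, and they do not settle exact recovery or exclude gains from training on small graphs. They give no sharp threshold when the edge weights vanish or the condition number diverges. The exponent in the running time of Algorithm 1 grows with the required accuracy. We do not know for which other priors the optimal curve can be attained efficiently.

## References

Alon, N., Seymour, P., and Thomas, R. (1990). A separator theorem for nonplanar graphs. *Journal of the American Mathematical Society*, 3.

Anandkumar, A., Tan, V. Y. F., Huang, F., and Willsky, A. S. (2012). High-dimensional Gaussian graphical model selection: Walk summability and local separation criterion. *Journal of Machine Learning Research*, 13.

Bollobás, B. (2001). *Random Graphs*, 2nd edition. Cambridge University Press.

Chan, C., Al-Bashabsheh, A., Zhou, Q., Kaced, T., and Liu, T. (2016). Info-clustering: A mathematical theory for data clustering. *IEEE Transactions on Molecular, Biological and Multi-Scale Communications*, 2.

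Csiszár, I. and Narayan, P. (2004). Secrecy capacities for multiple terminals. *IEEE Transactions on Information Theory*, 50.

Dai, O. E., Cullina, D., and Kiyavash, N. (2019). Database alignment with Gaussian features. *AISTATS*.

Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51.

Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics*, 25.

Hero, A. and Rajaratnam, B. (2011). Large-scale correlation screening. *Journal of the American Statistical Association*, 106.

Hou, Z. and Liu, J. (2026). Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335.

Jalal, A., Karmalkar, S., Dimakis, A. G., and Price, E. (2021). Instance-optimal compressed sensing via posterior sampling. *ICML*.

Jeon, H. J. and Van Roy, B. (2022). An information-theoretic framework for deep learning. *NeurIPS*.

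Ledoux, M., Nourdin, I., and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geometric and Functional Analysis*, 25.

Lee, D., Pernice, F., Rajaraman, A., and Zadik, I. (2025). The fundamental limits of recovering planted subgraphs. *COLT*.

Lipton, R. J. and Tarjan, R. E. (1980). Applications of a planar separator theorem. *SIAM Journal on Computing*, 9.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32.

Misra, S., Vuffray, M., and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*.

Narayanan, H. (1991). The principal lattice of partitions of a submodular function. *Linear Algebra and its Applications*, 144.

Niles-Weed, J. and Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*.

Niu, C., Song, Y., Song, J., Zhao, S., Grover, A., and Ermon, S. (2020). Permutation invariant graph generation via score-based generative modeling. *AISTATS*.

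Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, 62.

Sevilla, M., Marques, A. G., and Segarra, S. (2024). Estimation of partially known Gaussian graphical models with score-based structural priors. *AISTATS*. arXiv:2401.14340.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6.

Wang, W., Wainwright, M. J., and Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. *ISIT*.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27.

# Supplementary Material

## A PROOFS OF LEMMAS

### A.1 Proof of Lemma 1

We use the HSI inequality of Ledoux et al. (2015). Let $z$ be a centered vector in $\mathbb R^n$ whose law $\nu$ has a smooth density with respect to the standard Gaussian law $\nu_0$. Suppose that a matrix-valued function $\psi$ is a Stein kernel for $\nu$, meaning that $\mathbb E[z\varphi(z)]=\mathbb E[\psi(z)\nabla\varphi(z)]$ for all smooth test functions $\varphi$. Put

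$$
\mathsf S=\mathbb E\|\psi(z)-\mathrm{Id}\|^2,\qquad\mathsf J=\mathbb E\Big\|\nabla\log\frac{d\nu}{d\nu_0}(z)\Big\|^2.
$$

Then

$$
\mathrm{KL}(\nu\,\|\,\nu_0)\le\frac{\mathsf S}2\log\Big(1+\frac{\mathsf J}{\mathsf S}\Big),\tag{19}
$$

where the right side is read as zero if $\mathsf S=0$.

Condition on $(X_s,Y)$, and set

$$
z=\bar\Sigma_s^{-1/2}x_{s+1},\qquad\Gamma=\bar\Sigma_s^{-1/2}\,\Sigma\,\bar\Sigma_s^{-1/2}.
$$

The conditional law $\nu_s$ of $z$ is a mixture of the laws $\mathcal N(0,\Gamma)$, where $\Gamma$ has mean $\mathrm{Id}$ and spectrum in $[M^{-2},M^2]$. The mean divergence of these laws from $\nu_0$ equals the mutual information between $\Gamma$ and $z$ plus $\mathrm{KL}(\nu_s\|\nu_0)$. Averaging over $(X_s,Y)$ gives

$$
r_s-(I_{s+1}-I_s)=\mathbb E\,\mathrm{KL}(\nu_s\,\|\,\nu_0)\ge0.\tag{20}
$$

Gaussian integration by parts, given $\Gamma$, shows that

$$
\psi(z)=\mathbb E[\Gamma\mid z]=\bar\Sigma_s^{-1/2}\,\bar\Sigma_{s+1}\,\bar\Sigma_s^{-1/2}
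$$

is a Stein kernel for $\nu_s$. By (4), its discrepancy $\mathsf S_s$ satisfies

$$
\mathbb E\,\mathsf S_s\le M^2\,\mathbb E\|\bar\Sigma_{s+1}-\bar\Sigma_s\|^2\le4M^4(r_s-r_{s+1}).
$$

The sum telescopes, so $\sum_s\mathbb E\,\mathsf S_s\le C_1n$ for a constant $C_1\ge M^2$ depending only on $M$.

Next, $\nabla\log(d\nu_s/d\nu_0)(z)=\mathbb E[(\mathrm{Id}-\Gamma^{-1})z\mid z]$. By Jensen's inequality, still conditionally on $(X_s,Y)$,

$$
\mathsf J\le\mathbb E\operatorname{tr}(\Gamma-2\,\mathrm{Id}+\Gamma^{-1})\le M^2n.
$$

The function $g(u)=\frac u2\log(1+M^2n/u)$ is increasing and concave. By (19), the sum of (20) over $m$ consecutive values of $s$ is at most

$$
m\,g(C_1n/m)\le\tfrac12C_1n\log(1+m).\qquad∎
$$

### A.2 Proof of Lemma 2

*The covariance is nearly sparse.* We claim that for every $a>0$,

$$
\Sigma=\Sigma'+\Sigma'',\qquad\sum_{ij}|\Sigma'_{ij}|\le C_an,\qquad\|\Sigma''\|\le a\sqrt n.\tag{21}
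$$

At most $2dn/\Delta$ nodes have degree above $\Delta$. Deleting their off-diagonal entries from $\Theta_0$ gives a matrix $\Theta'\in\mathcal S$ with $\|\Theta'^{-1}-\Sigma\|^2\le Cn/\Delta$. Set

$$
\Sigma'=M^{-1}\sum_{j=0}^{R}(\mathrm{Id}-\Theta'/M)^j.
$$

This matrix is within $M(1-M^{-2})^{R+1}$ of $\Theta'^{-1}$ in operator norm. Each row has at most $(\Delta+1)^R$ nonzero entries, all bounded by $M$. Taking $\Delta$ and $R$ large proves (21).

*Small entries of the posterior mean are negligible.* Let $\Lambda=\{(i,j):|(\bar\Sigma_t)_{ij}|\ge2\eta\}$, so that $|\Lambda|\le M^2n/\eta^2$. Let $Z$ agree with $\bar\Sigma_t$ outside $\Lambda$ and vanish on $\Lambda$. Since $Z$ is a function of $(X_t,Y)$,

$$
\mathbb E\|Z\|^2=\mathbb E\operatorname{tr}(Z\bar\Sigma_t)=\mathbb E\operatorname{tr}(Z\Sigma)\le2\eta C_an+Man.
$$

Choose $a$, and then $\eta\le\min(1,\sqrt\zeta)$, so that the right side is at most $\zeta n$.

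*Large entries are nearly correct.* The sample covariance of $m$ new observations estimates each entry of $\Sigma$ with variance at most $2M^2/m$. The posterior mean $\bar\Sigma_{t+m}$ does at least as well. As $\Lambda$ is determined by $(X_t,Y)$, orthogonality of martingale increments and (4) give

$$
\mathbb E\sum_{(i,j)\in\Lambda}(\Sigma-\bar\Sigma_t)_{ij}^2\le\frac{2M^4n}{m\eta^2}+4M^2(r_t-r_{t+m}).\tag{22}
$$

*The sketch.* If $(i,j)\in\Lambda$ and $|\Sigma_{ij}|\ge\eta$, let $V_{ij}$ be $(\bar\Sigma_t)_{ij}$ rounded toward zero to a multiple of $\eta^2$. Otherwise let $V_{ij}=0$.

Given $(X_t,Y)$, the matrix $V$ takes at most $2^{|\Lambda|}$ values. Given $\Sigma$, it takes at most $(2M/\eta^2+1)^{M^2n/\eta^2}$ values. This proves both entropy bounds.

If $(i,j)\in\Lambda$ and $|\Sigma_{ij}|<\eta$, then $|(\bar\Sigma_t)_{ij}|\le2|(\Sigma-\bar\Sigma_t)_{ij}|$. Therefore

$$
\|[V]-\bar\Sigma_t\|^2\le\|V-\bar\Sigma_t\|^2\le\|Z\|^2+\eta^4|\Lambda|+4\sum_{(i,j)\in\Lambda}(\Sigma-\bar\Sigma_t)_{ij}^2.
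$$

Take expectations, and apply (22), (2) and Cauchy–Schwarz. ∎

### A.3 Proof of Lemma 3

The use of transport to compare entropies follows Marton (1986) and Polyanskiy and Wu (2016). Everything below is conditional on $Y$. Write $X=X_t$, and let $\tilde X=X+\sigma Z$, where $Z$ is standard Gaussian and independent of all other variables.

Adding independent noise does not decrease differential entropy. Given $\Sigma$, it increases the differential entropy by $\frac t2\log\det(\mathrm{Id}+\sigma^2\Theta_0)$. Hence

$$
I(\Sigma;X\mid\tilde X)=I(\Sigma;X)-I(\Sigma;\tilde X)\le\tfrac12M\sigma^2tn.
$$

It follows that

$$
\begin{aligned}
H(V\mid\tilde X)&\le H(V\mid\Sigma)+I(\Sigma;V\mid\tilde X)\\
&\le H(V\mid\Sigma)+I(\Sigma;X\mid\tilde X)+H(V\mid X)\\
&\le2h+\tfrac12M\sigma^2tn.
\end{aligned}\tag{23}
$$

We now use the inequality of Talagrand (1996). If a Gaussian law $\mu_0$ has covariance at most $M\,\mathrm{Id}$, then any law $\mu$ can be coupled with it at mean squared distance at most $2M\,\mathrm{KL}(\mu\|\mu_0)$.

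Apply this given $(\Sigma,V)$, with $\mu$ the conditional law of $X$ and $\mu_0=\mathcal N(0,\Sigma)^{\otimes t}$. We obtain $X'$, with conditional law $\mu_0$, such that

$$
\mathbb E\|X-X'\|^2\le2M\,I(X;V\mid\Sigma)\le2Mh.
$$

The pair $(V,X')$ has the same law as $(V',X)$. Using $\mathcal N(X',\sigma^2\mathrm{Id})$ as a reference law for $\tilde X$ gives

$$
I(V;\tilde X\mid X')\le I(V,X;\tilde X\mid X')\le\frac{\mathbb E\|X-X'\|^2}{2\sigma^2}\le\frac{Mh}{\sigma^2}.
$$

Together with (23), this yields

$$
H(V'\mid X)=H(V\mid X')\le H(V\mid\tilde X)+I(V;\tilde X\mid X')\le2h+\tfrac12M\sigma^2tn+\frac{Mh}{\sigma^2}.
$$

Optimizing over $\sigma$ completes the proof. ∎

### A.4 Proof of Lemma 4

Let $\pi$ be the random relabeling.

*Counting automorphisms.* Suppose that a graph, possibly together with a matrix, is a disjoint union over the blocks of a partition $\mathcal P$. Suppose also that the blocks of size at most $K$ fall into at most $Q$ isomorphism types. There are $b\ge|\mathcal P|-n/K$ such blocks. Permuting blocks of equal type gives at least $b!/Q^b$ automorphisms. Since $\log b!\ge b\log n-2n$,

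$$
\log|\mathrm{Aut}|\ge(|\mathcal P|-n/K)\log n-n(2+\log Q).\tag{24}
$$

An automorphism of $E$ can be specified by mapping one root in each component and then following spanning trees. Thus $|\mathrm{Aut}(E)|\le n^{q(E)}d^n$. Combine this with (24), letting $K\to\infty$ after $n\to\infty$:

$$
H(\pi\mid E_0)=\log|\mathrm{Aut}(E)|=q(E)\log n+o(n\log n).\tag{25}
$$

*Upper bound.* Take the partition $\mathcal P_s$ of the template. In $(\Theta^{-1})_{\mathcal P_s}$, replace each block of size at most $K$ by a nearest point in a fixed finite $1/K$-net of the matrices of that size with spectrum in $[1/M,M]$. Call the result $W$, and let $W_0$ be its relabeling by $\pi$. By (13) and (1),

$$
\ell(\Sigma,W_0)\le T(\mathcal P_s)+Cn/K.
$$

Because $\mathcal P_s$ is admissible, (24) applies to the pair $(W,E)$, with $Q$ depending only on $K$ and $M$. Hence

$$
\begin{aligned}
H(W_0\mid E_0)&=\log|\mathrm{Aut}(E)|-\log|\mathrm{Aut}(W,E)|\\
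&\le\big(q(E)-|\mathcal P_s|+n/K\big)\log n+C_Kn.
\end{aligned}
$$

Apply (6), and let $K\to\infty$ after $n\to\infty$.

*Lower bound.* Apply Proposition 1 with $s$ observations and $Y=E_0$, obtaining an $\eta$-sketch $V'$. Let $\mathcal P$ consist of the components of the union of $E_0$ and the support of $V'$. This partition is admissible, and $[V']$ is block diagonal along it. By (13),

$$
\ell(\Sigma,[V'])\ge T(\mathcal P).
$$

Every edge of this union is the image under $\pi$ of a pair in

$$
E\cup\{ij:|(\Theta^{-1})_{ij}|\ge\eta\},
$$

which is a fixed graph of maximum degree at most $d+M^2/\eta^2$. Given $(V',E_0)$, we can specify $\pi^{-1}$ on one root per block and then along spanning trees. This leaves at most $n^{|\mathcal P|}(d+M^2/\eta^2)^n$ possibilities for $\pi$. By (25),

$$
H(V'\mid E_0)\ge H(\pi\mid E_0)-H(\pi\mid V',E_0)\ge\big(q(E)-\mathbb E|\mathcal P|\big)\log n-o(n\log n).
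$$

Proposition 1 now gives

$$
I(\Sigma;X_s\mid E_0)\ge\mathbb E\,\Phi_s(\mathcal P)+q(E)\log n-\varepsilon sn-o(n\log n).
$$

The first two terms sum to at least $G(s)$, and $\varepsilon>0$ is arbitrary. ∎

### A.5 Proof of Lemma 5

*A tail bound.* Fix $a\in(0,1)$ and a set $B$ with $b\le K$ nodes. For large $k_1$,

$$
\mathbb P\big(k_1\ell(S_B,\Sigma_B)\ge u\big)\le C_{a,K}\,e^{-au}.\tag{26}
$$

To see this, whiten so that $\Sigma_B=\mathrm{Id}$. The Wishart density of $S_B$ is

$$
w(k_1)\,(\det S_B)^{-(b+1)/2}\,e^{-k_1\ell(S_B,\mathrm{Id})},\qquad w(x)=\frac{(x/2e)^{xb/2}}{\Gamma_b(x/2)},
$$

where $\Gamma_b$ is the multivariate gamma function. This formula defines a density for every real value of the parameter above $b-1$. Therefore

$$
\mathbb E\,e^{ak_1\ell(S_B,\mathrm{Id})}=\frac{w(k_1)}{w((1-a)k_1)}.
$$

By Stirling's formula, the ratio tends to $(1-a)^{-b(b+1)/4}$. Markov's inequality gives (26).

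*Counting accepted sets.* For a small constant $\eta$, consider the graph

$$
E_0\cup\{ij:|\Sigma_{ij}|\ge\eta\},
$$

whose degrees are bounded. Let $\mathcal Q$ be the partition of $B$ into the components that this graph induces on $B$, and put $q=|\mathcal Q|$. There are $O(n^q)$ sets $B$ of at most $K$ nodes with a given $q$. It suffices to show that each is accepted with probability $O(n^{1-q})$, and we may assume that $q\ge2$.

The partition $\mathcal Q$ is among those tested in line 2, and $\|\Sigma_B-(\Sigma_B)_{\mathcal Q}\|\le K\eta$. The scalar inequality $x\le2(x-1-\log x)+2$ gives

$$
\operatorname{tr}(\Sigma_B^{-1}S_B)\le4\ell(S_B,\Sigma_B)+2K.
$$

Apply (13) to $S_B$, and then use these two bounds in the definition of $\ell$:

$$
\ell\big(S_B,(S_B)_{\mathcal Q}\big)\le\ell\big(S_B,(\Sigma_B)_{\mathcal Q}\big)\le(1+C_K\eta)\,\ell(S_B,\Sigma_B)+C_K\eta.
$$

If $B$ is accepted, the left side is at least $(q-1)\log n/((1-\varepsilon/4)k)$, which exceeds $1/(2c)$ for large $n$. Also, $k_1\ge(1+\varepsilon/8)(1-\varepsilon/4)k$. For $\eta$ small in terms of $c,\varepsilon,K,d,M$, acceptance therefore implies

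$$
k_1\ell(S_B,\Sigma_B)\ge(1+\varepsilon/10)(q-1)\log n.
$$

By (26) with $a=(1+\varepsilon/10)^{-1}$, this has probability $O(n^{1-q})$. The expected number of accepted sets is thus $O(n)$, and each contributes at most $K^2$ entries to $L$. ∎
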